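# A RIGIDITY THEOREM FOR THE CHKS SMOOTHING OF SECOND-ORDER AND SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* Primary: 90C33, 90C26; Secondary: 90C15, 17C20.

*Key words and phrases.* Second-order cone, symmetric cone, complementarity constraints, smoothing function, sample average approximation, spurious local minimizer.

**Abstract.** Smoothing methods for programs with cone complementarity constraints often use the Chen–Harker–Kanzow–Smale (CHKS) function. We ask whether another function would do as well. Let the cone be symmetric, irreducible and of rank at least two, for instance a second-order cone of dimension at least three. Consider all continuously differentiable, firmly nonexpansive maps whose rescalings converge to the projection onto the cone. Up to translation and scale, the CHKS function is the only one of them for which every linear function with a local minimizer on the smoothed complementarity set is minimized at the vertex of the exact set. For each of the others there is an open cone of multipliers on which smoothing sample average approximation (SAA) fails. At a vertex point with such multipliers, under a full rank condition and strict minimality in the remaining variables, local minimizers of the smoothed SAA problems converge almost surely to the point, although it is not M-stationary. An explicit example is given for the log-exponential function.

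## 1. Introduction

A stochastic mathematical program with symmetric cone complementarity constraints has the form

$$
\begin{aligned}
\min\quad &\phi(x,y):=\mathbb E[f(x,y,\xi)]\\
\text{s.t.}\quad &K\ni \Psi(x,y):=\mathbb E[F(x,y,\xi)]\perp y\in K .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $\xi$ is a random vector, and $K$ is the cone of squares of a Euclidean Jordan algebra $V$ with identity $e$. The main examples are products of second-order cones and cones of positive semidefinite matrices.

Let $S$ be the projection onto $K$, and let $\hat f_N,\hat F_N$ be the averages of $f,F$ over $N$ i.i.d. samples. Choose a smooth map $P$ with $\varepsilon P(\cdot/\varepsilon)\to S$ as $\varepsilon\downarrow0$, and a sequence $\varepsilon_N\downarrow0$. The smoothing SAA method solves

$$
\begin{aligned}
\min\quad &\hat f_N(x,y)\\
\text{s.t.}\quad &y-\varepsilon_NP\big((y-\hat F_N(x,y))/\varepsilon_N\big)=0 .
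\end{aligned}\tag{2}
$$

The CHKS choice is $P=S_1$, where

$$
S_\varepsilon(z):=\tfrac12\big(z+\sqrt{z^2+4\varepsilon^2e}\,\big).
$$

For scalar complementarity many choices are in use. Chen and Mangasarian [2] generated a whole class from probability densities. Fukushima and Pang [7] used second-order conditions to sharpen the stationarity of limits of a smoothing method. Zhang et al. studied smoothing SAA with a class of functions [16] and with the log-exponential function [17].

Fukushima et al. [6] carried the Chen–Mangasarian class over to second-order cones. Yan and Fukushima [14] proved convergence to C-stationary points for this class over symmetric cones. Stationarity concepts for conic problems were developed by Ding et al. [4] and by Ye and Zhou [15]. A recent account of algorithms is given by Liang et al. [9].

The work closest to ours is that of Zhang et al. [18] and its stochastic extension by Chu et al. [3]. Both use the CHKS function over second-order cones. Theorem 3.6 of [3] gives M-stationary limits under second-order necessary conditions and linear independence, provided that no block of $(\Psi,y)$ is at the vertex $(0,0)$.

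Thus the C-stationarity theorem covers a large class of smoothings, while the M-stationarity theorem covers one member of it. Is that member only a computational convenience? We show that it is not, and that the difference appears at the vertex. We consider all continuously differentiable, firmly nonexpansive smoothings, with no spectral structure or symmetry assumed, and prove the following.

- Let $K$ be irreducible of rank at least two. Up to translation and scale, the CHKS function is the only such smoothing that gives no local minimizer to a linear objective which is unbounded below on the complementarity set (Theorem 3.6).
- Suppose that any other such smoothing is used on one block of rank at least two. Then, for an open cone of multipliers, a regular vertex point (Definition 2.3) is almost surely a limit of local minimizers of (2) without being M-stationary. With the CHKS function, (2) eventually has no KKT point near the same point (Theorem 3.7).

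Other results single out a barrier or a smoothing by different criteria. Hauser and Lim [8] classified self-scaled barriers, starting from algebraic identities. Samakhoana and Grimmer [11] characterized the smoothings of cones that best trade accuracy against smoothness. To our knowledge, no characterization through local minimizers has been given before.

Section 2 collects the definitions and the facts on Jordan algebras that we need. Section 3 proves the two theorems. Section 4 works out an example in dimension three.

Throughout, $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. On a second-order cone this is twice the usual inner product. We write

$$
\begin{aligned}
\mathcal O_0&:=\{(a,b)\in K\times K\mid \langle a,b\rangle=0\},\\
\mathcal O_\varepsilon&:=\{(\varepsilon t,\varepsilon t^{-1})\mid t\in\operatorname{int}K\}\qquad(\varepsilon>0),\\
\ell_{u,v}(a,b)&:=\langle u,a\rangle+\langle v,b\rangle,\\
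\mathcal W&:=\{(u,v)\mid \text{one of }u,v\text{ is in }\operatorname{int}K\text{ and the other is not in }K\}.
\end{aligned}
$$

The set $\mathcal W$ is open. If $(u,v)\in K\times K$, the origin minimizes $\ell_{u,v}$ on $\mathcal O_0$. Otherwise $\ell_{u,v}$ is unbounded below there.

## 2. Preliminaries

Let $r$ be the rank of $V$, and put $L_sz=s\circ z$ and $Q_s=2L_s^2-L_{s^2}$. For symmetric matrices, $Q_sz=szs$. The following facts are standard [5, Chapters II–IV].

**(J1)** The cone $K$ is self-dual and is generated by the primitive idempotents, which have norm one. Each $s\in V$ equals $\sum_is_id_i$ for some Jordan frame $d_1,\dots,d_r$.

**(J2)** The operator $Q_s$ is self-adjoint, $Q_sK\subseteq K$, $Q_se=s^2$, and $Q_{Q_st}=Q_sQ_tQ_s$. For $t\in\operatorname{int}K$ we have $Q_tK=K$ and $Q_t^{-1}=Q_{t^{-1}}$, and the derivative of inversion at $t$ is $-Q_t^{-1}$.

**(J3)** A Jordan frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$ with $V_{ii}=\mathbb Rd_i$. For $s=\sum_is_id_i$, the operators $L_s$ and $Q_s$ act on $V_{ij}$ as the scalars $(s_i+s_j)/2$ and $s_is_j$. Let $w=d_r$ and $c=e-w$. Then $Q_c$ is the orthogonal projector onto a subalgebra $V_c$, and

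$$
V=V_c\oplus V(w,\tfrac12)\oplus\mathbb Rw,\qquad K\cap w^\perp=K\cap V_c,\qquad K\cap c^\perp=\mathbb R_+w .
$$

Here $V(w,\frac12)=\bigoplus_{i<r}V_{ir}$ is the $\frac12$-eigenspace of $L_w$.

**(J4)** If $K$ is irreducible, then $V_{ij}\ne\{0\}$ for $i\neq j$. Each $k\in V_{ij}$ with $\|k\|^2=2$ satisfies $k^2=d_i+d_j$. Hence $(d_i+\tau k+\tau^2d_j)/(1+\tau^2)$ is a primitive idempotent for every $\tau\in\mathbb R$.

**(J5)** Suppose that $v\in K$ has exactly one zero eigenvalue, with corresponding primitive idempotent $w'$. Then $K\cap v^\perp=\mathbb R_+w'$. Near $v$, the boundary $\operatorname{bd}K$ is the smooth hypersurface $\{\det=0\}$, and $w'$ is its unit normal at $v$.

The horizon cone $X^\infty$ of a set $X$ consists of all limits of $\varepsilon_\nu m_\nu$ with $\varepsilon_\nu\downarrow0$ and $m_\nu\in X$; see [10]. A function is *coercive* on $X$ if its sublevel sets in $X$ are bounded. If a linear function is positive on $X^\infty\setminus\{0\}$, then it and all nearby linear functions are coercive on $X$.

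**Definition 2.1.** A *monotone smoothing* for $K$ is a continuously differentiable map $P:V\to V$ such that, for all $z,z'\in V$,

$$
\|P(z)-P(z')\|^2\le\langle P(z)-P(z'),z-z'\rangle,\qquad \lim_{\varepsilon\downarrow0}\varepsilon P(z/\varepsilon)=S(z).
$$

Its smoothed complementarity set is $M_P:=\{(P(z)-z,P(z))\mid z\in V\}$. We say that $P$ is *of CHKS type* if $M_P=(a_0,b_0)+\mathcal O_\varepsilon$ for some $a_0,b_0\in V$ and $\varepsilon>0$. Equivalently, $P(z)=b_0+S_\varepsilon(z-b_0+a_0)$.

The inequality in Definition 2.1 is firm nonexpansiveness, which $S$ itself satisfies. The constraint in (2) says that $(\hat F_N(x,y),y)\in\varepsilon_NM_P$. The set $M=M_P$ is closed and satisfies

$$
\langle a-a',b-b'\rangle\le0\quad\text{for all }(a,b),(a',b')\in M,\tag{3}
$$

$$
M^\infty=\mathcal O_0.\tag{4}
$$

Indeed, (3) restates firm nonexpansiveness. For (4), note that $\mathcal O_0=\{(S(z)-z,S(z))\mid z\in V\}$ and that the $1$-Lipschitz maps $\varepsilon P(\cdot/\varepsilon)$ converge to $S$ locally uniformly. By (3), a point $(a,b)\in M$ is determined by $b-a$.

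**Example 1.** Let $p\in C^1(\mathbb R)$ satisfy $0\le p'\le1$ and $\varepsilon p(t/\varepsilon)\to\max\{t,0\}$. Define $P(\sum_iz_id_i)=\sum_ip(z_i)d_i$. This map is continuously differentiable, and its derivative acts on $V_{ij}$ as the divided difference $p[z_i,z_j]\in[0,1]$; see [13]. So $P$ is a monotone smoothing. This covers the Chen–Mangasarian class. Convolutions of $S$ with smooth, compactly supported probability densities on $V$ give further examples, which need not have this spectral form.

**Definition 2.2.** Let $M\subseteq V\times V$ be closed. A *trap* for $\ell_{u,v}$ in $M$ is a bounded, relatively open set $U\subseteq M$ such that

$$
\inf_U\ell_{u,v}<\inf_{\partial U}\ell_{u,v}.
$$

Here $\partial$ denotes the boundary relative to $M$, and $\inf\emptyset=+\infty$.

A trap contains a local minimizer of $\ell_{u,v}$ on $M$. Since it is bounded, it remains a trap when $(u,v)$ is perturbed slightly.

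**Definition 2.3.** A point $(\bar x,0)$ is a *regular vertex point* of Problem (1) if $\Psi(\bar x,0)=0$, the partial Jacobian $\mathcal J_x\Psi(\bar x,0)$ is surjective, and $\bar x$ is a strict local minimizer of $\phi(\cdot,0)$ on $\{x\mid\Psi(x,0)=0\}$. Its *multipliers* are the unique $u,v\in V$ with

$$
\nabla\phi(\bar x,0)=\mathcal J\Psi(\bar x,0)^*u+(0,v).
$$

The point is *M-stationary* if $-(u,v)$ belongs to the limiting normal cone $N_{\mathcal O_0}(0,0)$.

For second-order cones, the surjectivity condition is the SOCMPCC-LICQ of [3] at this point, and our multipliers are the negatives of those in [3]. When $n=\dim V$, strict minimality follows from surjectivity.

## 3. Rigidity and its consequences for the smoothing SAA method

We first determine the sets that satisfy the following assumption.

**Assumption 1.** The cone $K$ is irreducible of rank $r\ge2$. The set $M\subseteq V\times V$ is closed and satisfies (3) and (4). No $\ell_{u,v}$ with $(u,v)\in\mathcal W$ has a trap in $M$.

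This assumption is preserved by translations, by the exchange $(a,b)\mapsto(b,a)$, and by the maps $(a,b)\mapsto(Q_t^{-1}a,Q_tb)$ with $t\in\operatorname{int}K$. Define

$$
h(u,v):=\inf_M\ell_{u,v}.
$$

The idea is that, without traps, certain values of $h$ can be computed at infinity, where monotonicity forces $h$ to have many symmetries. These symmetries then locate the finite points of $M$.

**Lemma 3.1.** *Suppose Assumption 1 holds and exactly one of $u,v$ lies in $\operatorname{int}K$.*

*(i) Every nonempty set $\{m\in M\mid\ell_{u,v}(m)<\gamma\}$ is unbounded.*

*(ii) If $X\subseteq M$ is closed and $\ell_{u,v}$ is coercive on $X$, then $\inf_X\ell_{u,v}=\inf_{\partial X}\ell_{u,v}$.*

*Proof.* The pair $(u,v)$ lies in the closure of $\mathcal W$, so $\ell_{u,v}$ has no trap. A bounded set as in (i) would be a trap. If $\inf_X\ell_{u,v}<\gamma<\inf_{\partial X}\ell_{u,v}$, then $\{m\in X\mid\ell_{u,v}(m)<\gamma\}$ is nonempty, bounded and open in $M$, and $\ell_{u,v}=\gamma$ on its boundary. This set would also be a trap. ∎

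**Lemma 3.2.** *Suppose Assumption 1 holds. Let $u,v\in K$ each have exactly one zero eigenvalue, with corresponding idempotents $w,w'$, and suppose $\langle w,w'\rangle>0$. Then, for every $s\in\mathbb R$, the infimum $h(u,v)$ is attained on*

$$
X_s:=\{(a,b)\in M\mid\langle w,b-a\rangle=s\}.
$$

*For fixed $u$, the function $h(u,\cdot)$ is continuous on the set of such $v$.*

*Proof.* The function $\ell_{u,v}$ is nonnegative on $\mathcal O_0$. It vanishes there only on the rays through $(w,0)$ and $(0,w')$. The functional $\langle w,b-a\rangle$ is negative at the first of these points and positive at the second.

Put $X_s^\pm:=\{(a,b)\in M\mid\pm(\langle w,b-a\rangle-s)\ge0\}$. By (4), both sets are nonempty, and for $\delta>0$:

- $\ell_{u,v+\delta e}$ is coercive on $X_s^+$;
- $\ell_{u+\delta e,v}$ is coercive on $X_s^-$;
- $\ell_{u',v'}$ is coercive on $X_s$ for all $(u',v')$ near $(u,v)$.

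Let $h_s(u',v'):=\inf_{X_s}\ell_{u',v'}$. Since $\partial X_s^\pm\subseteq X_s$, Lemma 3.1(ii) gives

$$
\ell_{u,v+\delta e}\ge h_s(u,v+\delta e)\ \text{ on }X_s^+,\qquad
\ell_{u+\delta e,v}\ge h_s(u+\delta e,v)\ \text{ on }X_s^- .
$$

In particular $X_s\ne\emptyset$. The concave function $h_s$ is therefore finite, and hence continuous, near $(u,v)$. Letting $\delta\downarrow0$ gives $h(u,v)=h_s(u,v)$, and both assertions follow. ∎

Let $A$ and $B$ be the closed convex hulls of the first and second projections of $M$.

**Lemma 3.3.** *Under Assumption 1, $A=a_0+K$ and $B=b_0+K$ for some $a_0,b_0\in V$.*

*Proof.* By symmetry it suffices to treat $B$.

*Step 1: the recession cone of $B$ is $K$.* It contains $K$ by (4). By (J1), the reverse inclusion follows if $\langle w,\cdot\rangle$ is bounded below on $B$ for each primitive idempotent $w$.

Put $c=e-w$. Let $\Sigma$ be the intersection of $\operatorname{bd}K$ with a closed ball centred at $c$, so small that Lemma 3.2 applies to $(c,v)$ for all $v\in\Sigma$. For a large constant $L$, the continuous function $h(c,\cdot)+L\|\cdot-c\|^2$ attains its minimum over $\Sigma$ at a point $v$ of the open ball. Let $w'$ be the idempotent of the zero eigenvalue of $v$.

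For each $s$, choose $(a_s,b_s)\in X_s$ minimizing $\ell_{c,v}$ over $M$. Since $h(c,v')\le h(c,v)+\langle v'-v,b_s\rangle$, the choice of $v$ gives

$$
\langle v'-v,\ b_s+2L(v-c)\rangle+L\|v'-v\|^2\ge0\qquad\text{for all }v'\in\Sigma.\tag{5}
$$

By (J5), it follows that $b_s+2L(v-c)=t_sw'$ for some $t_s\in\mathbb R$.

Write $v=\sum_{i<r}v_id_i$ with $d_r=w'$, and take $k\in V_{1r}$ with $\|k\|^2=2$. By (J4), the element $v'=v+v_1(\tau k+\tau^2d_r)$ lies in $K$ and is orthogonal to $\tau^2d_1-\tau k+d_r\in K$. So $v'\in\Sigma$ for a small fixed $\tau\neq0$, and $\langle v'-v,w'\rangle>0$. Inserting this $v'$ in (5) gives $t_s\ge-T$, with $T$ independent of $s$.

Now let $s\to-\infty$. Then $\|(a_s,b_s)\|\to\infty$, while $\ell_{c,v}(a_s,b_s)$ is constant. By (4) and the first paragraph of the proof of Lemma 3.2, $(a_s,b_s)/\|(a_s,b_s)\|\to(w,0)$. For any $(a,b)\in M$, inequality (3) reads

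$$
\langle a_s-a,b\rangle\ge\langle a_s-a,\ t_sw'-2L(v-c)\rangle .
$$

Divide by $\|(a_s,b_s)\|$ and use $\langle w,w'\rangle>0$. In the limit,

$$
\langle w,b\rangle\ge-T\langle w,w'\rangle-2L\langle w,v-c\rangle .
$$

The right side does not depend on $(a,b)$, which completes Step 1.

*Step 2: $B$ is a translate of $K$.* By Step 1, $B$ has interior points, and $\langle v,\cdot\rangle$ is coercive on $B$ for every $v\in\operatorname{int}K$. Choose $v\in\operatorname{int}K$ at which the concave function $v\mapsto\min_B\langle v,\cdot\rangle$ is differentiable. The corresponding minimizer $b_0\in B$ is then unique.

Let $b_1\in\operatorname{int}B$ and $u=b_1-b_0$. We claim that $u\in\operatorname{int}K$. There are $\rho>0$ and finitely many points $(a^i,b^i)\in M$ such that the convex hull of the $b^i$ contains the closed ball of radius $2\rho$ about $b_1$. Put

$$
X:=\{(a,b)\in M\mid\|b-b_0\|\le\rho\}.
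$$

By (3), there is a constant $C\ge0$ such that $\langle a,b^i-b\rangle\ge\langle a^i,b^i-b\rangle\ge-C$ on $X$ for all $i$. Taking convex combinations gives $\langle a,b_1-b\rangle\ge2\rho\|a\|-C$. Hence

$$
\langle u,a\rangle\ge\rho\|a\|-C\qquad\text{on }X .
$$

Thus $\ell_{\delta u,v}$ is coercive on $X$ for every $\delta>0$.

There is $\eta>0$ such that $\langle v,b\rangle\ge\langle v,b_0\rangle+\eta$ whenever $b\in B$ and $\|b-b_0\|\ge\rho$. By the definition of $B$, some $(a^*,b^*)\in M$ has $\langle v,b^*\rangle<\langle v,b_0\rangle+\eta$. This point lies in $X$. For small $\delta>0$,

$$
\ell_{\delta u,v}(a^*,b^*)<\langle v,b_0\rangle+\eta-\delta C\le\inf_{\partial X}\ell_{\delta u,v}.
$$

Lemma 3.1(ii) now forces $u\in\operatorname{int}K$, as claimed. Therefore $B\subseteq b_0+K$, and Step 1 gives equality. ∎

After a translation we may assume that $A=B=K$. The next lemma supplies the symmetries of $h$.

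**Lemma 3.4.** *Suppose Assumption 1 holds and $A=B=K$. Let $d_1,\dots,d_r$ be a Jordan frame, $w=d_r$ and $c=e-w$.*

*(i) If $v\in K\cap V_c$, and $u,u'\in K$ satisfy $Q_cu=Q_cu'$, then $h(u,v)=h(u',v)$ and $h(v,u)=h(v,u')$.*

*(ii) For all $\lambda_1,\dots,\lambda_{r-1}>0$,*

$$
h\Big(\sum_{i<r}\lambda_id_i,\ \sum_{i<r}\lambda_i^{-1}d_i\Big)=h(c,c).
$$

*Proof.* (i) By symmetry we need only prove the first identity. Since $M\subseteq K\times K$, the function $h$ is finite on $K\times K$, and $h(u+\delta e,v+\delta c)$ decreases to $h(u,v)$ as $\delta\downarrow0$. We may therefore assume that $u,u'\in\operatorname{int}K$ and $K\cap v^\perp=\mathbb R_+w$.

Let $\gamma>h(u,v)$. By Lemma 3.1(i), there is a sequence $(a_\nu,b_\nu)\in M$ tending to infinity with $\ell_{u,v}(a_\nu,b_\nu)<\gamma$. Both terms of $\ell_{u,v}$ are nonnegative, so $a_\nu$ and $\langle v,b_\nu\rangle$ are bounded. Along a subsequence,

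$$
a_\nu\to\bar a\in K,\qquad\|b_\nu\|\to\infty,\qquad b_\nu/\|b_\nu\|\to w .
$$

Dividing (3) by $\|b_\nu\|$ gives $\langle\bar a-a',w\rangle\le0$ for every $a'$ in the first projection of $M$, and hence for every $a'\in A=K$. The choice $a'=0$ shows that $\bar a\in K\cap w^\perp\subseteq V_c$.

Consequently $\langle u'-u,a_\nu\rangle\to0$, and so $h(u',v)\le\gamma$. This proves $h(u',v)\le h(u,v)$. Exchanging $u$ and $u'$ gives equality.

(ii) By (i), for all $u,v\in K$,

$$
h(Q_cu,v)=h(Q_cu,Q_cv)=h(u,Q_cv).\tag{6}
$$

The same holds with $c$ replaced by $c'=e-w'$, for any primitive idempotent $w'$. Three applications of (6) give

$$
h(Gu,v)=h(u,Gv),\qquad\text{where }G:=Q_cQ_{c'}Q_c=Q_{Q_cc'} .
$$

Fix $i<r$ and take $w'=(d_i+\tau k+\tau^2d_r)/(1+\tau^2)$ as in (J4). Then $Q_cc'=c-d_i/(1+\tau^2)$. So $G$ multiplies $d_i$ by $\tau^4/(1+\tau^2)^2$ and fixes the other $d_j$ with $j<r$.

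Thus, when both arguments of $h$ are positive combinations of $d_1,\dots,d_{r-1}$, any factor in $(0,1)$ can be moved from the $i$-th coefficient of one argument to that of the other. The value of $h$ therefore depends only on the products of corresponding coefficients. ∎

**Lemma 3.5.** *Suppose Assumption 1 holds and $A=B=K$. Then there is $\varepsilon\ge0$ such that $(\varepsilon e,\varepsilon e)\in M$ and*

$$
h(e-w,e-w)=2(r-1)\varepsilon\qquad\text{for every primitive idempotent }w .
$$

*Proof.* Fix $w$ and put $c=e-w$. By Lemma 3.2, $\ell_{c,c}$ has a minimizer $(a,b)$ on $M$ with $\langle w,b-a\rangle=0$. By the spectral theorem in $V_c$, there is a Jordan frame with $d_r=w$ in which $Q_c(a-b)$ is diagonal.

For $i<r$, Lemma 3.4(ii) gives

$$
(\lambda-1)\langle d_i,a\rangle+(\lambda^{-1}-1)\langle d_i,b\rangle\ge0\qquad\text{for all }\lambda>0 .
$$

Differentiating at $\lambda=1$ yields $\langle d_i,a-b\rangle=0$. Hence $Q_c(a-b)=0$.

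Next let $i<r$ and $k\in V_{ir}$ with $\|k\|^2=2$. The element $u'=c+\tau k+\tau^2w$ lies in $K$ and satisfies $Q_cu'=c$. Lemma 3.4(i) gives

$$
\tau\langle k,a\rangle+\tau^2\langle w,a\rangle\ge0\qquad\text{for all }\tau\in\mathbb R .
$$

So $a\perp V(w,\frac12)$, and likewise $b\perp V(w,\frac12)$. By (J3), we conclude that $a=b=:q$.

By (3), $M$ contains at most one point of the form $(q,q)$. Hence $q$ does not depend on $w$, and $q\perp V(w,\frac12)$ for *every* primitive idempotent $w$.

Write $q=\sum_iq_id_i$ in a frame of its own. For $i\ne j$, take $w=(d_i+k+d_j)/2$ as in (J4). Then $w\circ(d_i-d_j)=(d_i-d_j)/2$, so $q_i=q_j$. Thus $q=\varepsilon e$ with $\varepsilon\ge0$. Finally, $h(c,c)=2\langle c,q\rangle=2(r-1)\varepsilon$. ∎

**Theorem 3.6.** *Let $K$ be an irreducible symmetric cone of rank at least two, and let $P$ be a monotone smoothing for $K$. The following statements are equivalent.*

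*(i) $P$ is of CHKS type.*

*(ii) If $\ell_{u,v}$ has a local minimizer on $M_P$, then $(u,v)\in K\times K$.*

*(iii) No $\ell_{u,v}$ with $(u,v)\in\mathcal W$ has a trap in $M_P$.*

*Proof.* (i)⇒(ii). This direction is an elementary computation. We may take $M_P=\mathcal O_\varepsilon$. Let $(\varepsilon t,\varepsilon t^{-1})$ be a local minimizer. Replacing $(u,v)$ by $(Q_{\sqrt t}\,u,Q_{\sqrt t}^{-1}v)$, we may assume $t=e$. For $z\in V$,

$$
\ell_{u,v}\big(\exp(\tau z),\exp(-\tau z)\big)=\langle u+v,e\rangle+\tau\langle u-v,z\rangle+\tfrac{\tau^2}{2}\langle u+v,z^2\rangle+O(\tau^3).
$$

Thus $u=v$ and $\langle u,z^2\rangle\ge0$ for all $z$, so $u=v\in K$.

(ii)⇒(iii). A trap contains a local minimizer, and $\mathcal W$ does not meet $K\times K$.

(iii)⇒(i). By Lemma 3.3, a translate $M$ of $M_P$ satisfies Assumption 1 with $A=B=K$. Let $\varepsilon$ be given by Lemma 3.5. For $t=\sum_it_id_i\in\operatorname{int}K$, the set

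$$
M^t:=\{(Q_{\sqrt t}^{-1}a,\ Q_{\sqrt t}\,b)\mid(a,b)\in M\}
$$

also satisfies the hypotheses of Lemma 3.5. It therefore contains a point $(\varepsilon_te,\varepsilon_te)$. With $c=e-d_r$, Lemmas 3.5 and 3.4(ii) give

$$
2(r-1)\varepsilon_t=\inf_{M^t}\ell_{c,c}=h\Big(\sum_{i<r}t_i^{-1}d_i,\ \sum_{i<r}t_id_i\Big)=h(c,c)=2(r-1)\varepsilon .
$$

Hence $(\varepsilon t,\varepsilon t^{-1})\in M$ for every $t\in\operatorname{int}K$.

The map $(a,b)\mapsto b-a$ is a bijection from each of $M$, $\mathcal O_0$ and $\mathcal O_\varepsilon$ onto $V$. So any inclusion between these sets is an equality.

Suppose $\varepsilon=0$. Then $(0,0)\in M\subseteq K\times K$, and (3) gives $M\subseteq\mathcal O_0$. The graph of $P$ is then a translate of the graph of $S$. This is impossible, because $S$ is not differentiable at the origin. Hence $\varepsilon>0$ and $M=\mathcal O_\varepsilon$. ∎

The rank condition cannot be dropped. If $K=\mathbb R_+$ and $uv<0$, then $z\mapsto u(P(z)-z)+vP(z)$ is strictly monotone for every monotone smoothing. So in the scalar case (iii) always holds.

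**Corollary 1.** *Let $K$ be irreducible of rank at least two, and let $P$ be generated by $p$ as in Example 1. Unless*

$$
p(t)=\beta+\tfrac12\Big(t-\mu+\sqrt{(t-\mu)^2+4\varepsilon^2}\Big)
$$

*for some $\beta,\mu\in\mathbb R$ and $\varepsilon>0$, there is a nonempty open set of pairs $(u,v)\in\mathcal W$ for which $\ell_{u,v}$ has a local minimizer on $M_P$.*

*Proof.* Suppose $P(z)=b_0+S_\varepsilon(z-b_0+a_0)$. Then $P(te)\to b_0$ as $t\to-\infty$, and $P(te)-te\to a_0$ as $t\to+\infty$. Since $P(te)=p(t)e$, both $a_0$ and $b_0$ are multiples of $e$, and $p$ has the stated form. In all other cases Theorem 3.6 gives a trap for some $(u,v)\in\mathcal W$, and the trap persists for nearby pairs. ∎

We now return to Problems (1) and (2).

**Assumption 2.** The functions $f$ and $F$ are measurable in $\xi$, and continuously differentiable in $(x,y)$ for almost every $\xi$. Near each point, their values and first derivatives are bounded by an integrable function of $\xi$.

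Under Assumption 2, $\phi$ and $\Psi$ are continuously differentiable. With probability one (w.p.1), $\hat f_N\to\phi$ and $\hat F_N\to\Psi$ uniformly on compact sets, together with their first derivatives [12, Theorems 7.44 and 7.48].

Let $K=K_1\times\dots\times K_J$ with irreducible factors, and let $P=(P_1,\dots,P_J)$, where $P_i$ is a monotone smoothing for $K_i$. Write $\mathcal W_j$ for the set $\mathcal W$ of the block $K_j$. Let $\Lambda_j$ be the set of pairs $(u,v)$ such that

- $(u_j,v_j)\in\mathcal W_j$, and $\ell_{u_j,v_j}$ has a trap in $M_{P_j}$;
- $u_i,v_i\in\operatorname{int}K_i$ for all $i\ne j$.

**Theorem 3.7.** *Suppose that $K_j$ has rank at least two and $P_j$ is not of CHKS type. Then $\Lambda_j$ is a nonempty open cone. Suppose further that Assumption 2 holds and that $(\bar x,0)$ is a regular vertex point of Problem (1) with multipliers $(u,v)\in\Lambda_j$. Then:*

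*(i) W.p.1, for every sequence $\varepsilon_N\downarrow0$, Problem (2) has local minimizers $(x_N,y_N)$, for all large $N$, that converge to $(\bar x,0)$.*

*(ii) The point $(\bar x,0)$ is neither M-stationary nor a local minimizer of Problem (1).*

*(iii) If $P$ is replaced by the CHKS function $S_1$, there is a neighbourhood of $(\bar x,0)$ in which, w.p.1, Problem (2) has no KKT point for all large $N$.*

*Proof.* The set $\Lambda_j$ is nonempty by Theorem 3.6. It is an open cone because traps persist under small perturbations and under positive scaling of $(u,v)$.

Choose a linear map $R:\mathbb R^n\to\mathbb R^{n-\dim V}$ such that

$$
\Theta(x,y):=\big(\Psi(x,y),\ y,\ R(x-\bar x)\big)
$$

has an invertible derivative at $(\bar x,0)$. Denote the new coordinates by $(m,\omega)$, where $m=(a,b)$. Define $\Theta_N$ in the same way, with $\hat F_N$ in place of $\Psi$.

Fix a sample path on which the convergence stated after Assumption 2 holds. By the inverse function theorem, there is an open ball $D$ about the origin on which, for large $N$, local inverses $\Theta_N^{-1}$ exist and converge to $\Theta^{-1}$ in $C^1$. Their images contain a fixed neighbourhood of $(\bar x,0)$. The ball and the neighbourhood can be chosen to depend only on the data of (1). Hence

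$$
g_N:=\hat f_N\circ\Theta_N^{-1}\ \longrightarrow\ g:=\phi\circ\Theta^{-1}\quad\text{in }C^1(D),\qquad\nabla_mg(0,0)=(u,v).
$$

In these coordinates, Problem (2) minimizes $g_N(m,\omega)$ subject to $m\in\varepsilon_NM_P$.

(i) For $i\ne j$, the function $\ell_{u_i,v_i}$ is coercive on $M_{P_i}$ by (4), so any nonempty strict sublevel set is a trap. The product of the traps of all blocks is a trap $U$ for $\ell_{u,v}$ in $M_P$.

Choose a small $\delta>0$ such that $0$ is the unique minimizer of $g(0,\cdot)$ on $\{\|\omega\|\le\delta\}$. For large $N$, let $(m_N,\omega_N)$ minimize $g_N(\varepsilon_Nm,\omega)$ over $m\in\operatorname{cl}U$ and $\|\omega\|\le\delta$. These functions converge uniformly to $g(0,\omega)$, so $\omega_N\to0$.

The point $m_N$ minimizes over $\operatorname{cl}U$ the function

$$
\frac{g_N(\varepsilon_Nm,\omega_N)-g_N(0,\omega_N)}{\varepsilon_N}=\int_0^1\langle\nabla_mg_N(\tau\varepsilon_Nm,\omega_N),m\rangle\,d\tau ,
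$$

which converges to $\ell_{u,v}$ uniformly on $\operatorname{cl}U$. Since $U$ is a trap, $m_N\in U$ for large $N$. Thus $(x_N,y_N):=\Theta_N^{-1}(\varepsilon_Nm_N,\omega_N)$ is a local minimizer of (2), and it tends to $(\bar x,0)$.

(ii) Assume that $u_j\in\operatorname{int}K_j$ and $v_j\notin K_j$; the other case is symmetric. Let $-(u',v')$ be a regular normal to $\mathcal O_0$ at a point $(a,b)$, with $u_j'\in\operatorname{int}K_j$.

Rescaling $a_j$ preserves feasibility. Hence $\langle u_j',a_j\rangle=0$, and so $a_j=0$. Adding an element of $K_j$ to $b_j$ then also preserves feasibility, which gives $v_j'\in K_j$. It follows that $-(u,v)$ is not a limit of regular normals, so the point is not M-stationary.

Moreover, there is $b\in K$ with $\langle v,b\rangle<0$. The function $g$ has a negative derivative at the origin along the feasible ray $m=(0,\tau b)$, $\omega=0$, $\tau\ge0$. So the point is not a local minimizer.

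(iii) At a KKT point, the gradient of $g_N$ annihilates the tangents of all feasible curves. In block $j$, the feasible points are $(\varepsilon_Nt,\varepsilon_Nt^{-1})$ with $t\in\operatorname{int}K_j$. By (J2),

$$
\nabla_{b_j}g_N=Q_t\nabla_{a_j}g_N .
$$

Since $Q_t$ is an automorphism of $K_j$, the pair $(\nabla_{a_j}g_N,\nabla_{b_j}g_N)$ is not in $\mathcal W_j$. But $\mathcal W_j$ is open and contains $(u_j,v_j)$. So for large $N$ this pair does lie in $\mathcal W_j$ throughout a fixed neighbourhood of the origin, and that neighbourhood contains no KKT point. ∎

## 4. Numerical illustration

We give explicit data for the log-exponential function $p(t)=\log(1+\exp t)$. Identify the three-dimensional second-order cone with the cone $K$ of positive semidefinite $2\times2$ matrices through

$$
(z_1;z_2;z_3)\mapsto\begin{pmatrix}z_1+z_2&z_3\\ z_3&z_1-z_2\end{pmatrix}.
$$

Then $P(z)=\log(I+\exp z)$. Let $\bar z=\operatorname{diag}(\log15,\,0)$ and $\gamma=p[\log15,0]=3\log2/\log15\approx0.76787$. Put

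$$
u=\begin{pmatrix}\frac{15}{16}&\frac45\gamma\\[2pt] \frac45\gamma&\frac12\end{pmatrix},\qquad
v=\begin{pmatrix}\frac1{16}&\frac45(1-\gamma)\\[2pt] \frac45(1-\gamma)&\frac12\end{pmatrix}.
$$

We have $\det u\approx0.0914$ and $\det v\approx-0.0032$, so $(u,v)\in\mathcal W$.

On $M_P$, the function $\ell_{u,v}$ equals $\langle u+v,P(z)\rangle-\langle u,z\rangle$. We expand it at $z=\bar z+H$ by the divided difference formulas for matrix functions [1, Chapter V]. The linear term vanishes. The quadratic term is

$$
\tfrac{15}{512}H_{11}^2+\tfrac18H_{22}^2+(\alpha+\beta)H_{12}^2+\tfrac85H_{12}(\alpha H_{11}+\beta H_{22}),
$$

where

$$
\alpha=\frac{15/16-\gamma}{\log15}\approx0.06264,\qquad\beta=\frac{\gamma-1/2}{\log15}\approx0.09892 .
$$

This form is positive definite, because its Schur complement is

$$
\alpha+\beta-\tfrac{16}{25}\Big(\tfrac{512}{15}\alpha^2+8\beta^2\Big)\approx0.0257>0 .
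$$

So $\bar z$ is a nondegenerate local minimizer, and a small neighbourhood of it gives a trap.

Now let $\xi,\zeta$ be centred Gaussian symmetric matrices, and consider a least squares problem similar to the test problem of [3]:

$$
\begin{aligned}
\min\quad&\mathbb E\big[\|x+\tfrac12u+\xi\|^2+\|y+\tfrac12v+\zeta\|^2\big]\\
\text{s.t.}\quad&K\ni\mathbb E[x+\xi]\perp y\in K .
\end{aligned}
$$

Its unique solution is $(0,S(-v/2))$, which is not the origin. The origin is a regular vertex point with multipliers $(u,v)$. By Theorem 3.7, the log-exponential SAA problems almost surely have local minimizers converging to the origin, which is not M-stationary. The CHKS problems almost surely have no KKT point near the origin for large $N$.

## 5. Conclusion

On an irreducible symmetric cone of rank at least two, the absence of spurious local minimizers of linear functions determines a monotone smoothing up to translation and scale: it must be the CHKS function. For every other monotone smoothing, limits of local minimizers of the smoothed SAA problems can fail to be M-stationary at a regular vertex point. The failure occurs on an open set of multipliers, and no choice of $\varepsilon_N\downarrow0$ removes it. We have not treated smoothings that are not firmly nonexpansive, or smoothings that couple different blocks of a product cone.
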